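\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\braket}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\title{Learning Nash Equilibria in Congestion Games\\ without a Common Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
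We consider repeated non-atomic congestion games in which every player learns at her own pace. Krichene, Drigh\`es and Bayen proved that approximate replicator (AREP) dynamics with sublinear discounted regret converge to the set of Nash equilibria when all players share one sequence of learning rates, and asked whether different players may use different rates. We show that they may. Each player in the continuum can use her own vanishing non-summable sequence, with no monotonicity, comparability or uniformity. More generally, we replace the AREP property by conditions which are necessary and sufficient for convergence. As a consequence, Hedge and related algorithms converge with individual rates that are merely small on average, and Hedge converges almost surely under noisy or bandit feedback with unrelated rates. Finally, under a regularity assumption which holds in all affine games, we show that for exact updates the total mass that ever switches strategy is finite, so that play converges to a single equilibrium.
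\end{abstract}

\section{Introduction}

In a congestion game, players select bundles of resources, and each resource becomes more costly as more players select it. The standard example is road traffic, where a bundle is a route and its loss is the travel time. When individual players are negligible, the Nash equilibria are the minimizers of a convex potential~\cite{beckmann,rosenthal}. These equilibria are credible predictions only if players can reach them without coordination. In particular, drivers do not agree beforehand on how often, or how strongly, they will react to what they observe.

Regret minimization is a natural model of uncoordinated learning. In~\cite{blum}, Blum et al.\ prove that no-regret play is close to equilibrium on most days, which does not imply that it converges. In~\cite{kdb}, Krichene, Drigh\`es and Bayen obtain strong convergence, that is, convergence of the actual sequence of population strategies to the equilibrium set. Their main theorem requires that this sequence have sublinear discounted regret and be an approximate replicator (AREP) sequence, a perturbed discretization of the replicator equation. A single decreasing sequence $(\gamma_\tau)$ serves as discount factor and step size for everybody. They conclude by asking whether players can be allowed different learning rates.

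Partial answers are known for mirror descent. In~\cite{chenlu}, Chen and Lu prove convergence when each of finitely many populations has its own learning rate. In~\cite{ecc}, Krichene, Krichene and Bayen treat vanishing non-summable sequences of rates, one for each population. In~\cite{allerton}, Krichene, Krichene, Dong and Bayen add noise to the losses and consider rates of the form $\theta_k\tau^{-\alpha_k}$. They prove almost sure convergence when the rates are common, and convergence in expectation when they differ. These results come with convergence rates, which ours do not, but they concern one family of algorithms and finitely many learners. A continuum of types is studied by Zusai~\cite{zusai}, for time-invariant dynamics in continuous time. To our knowledge, the question has remained open for the AREP class, even with two sequences of rates.

Both halves of the argument in~\cite{kdb} depend on the common sequence. Suppose that two groups of players are active in turn, on rapidly growing blocks of days. Their regrets are measured on different days and cannot be added, and there is no common time scale on which the population follows the replicator equation. Convergence theorems for asynchronous stochastic approximation typically exclude this situation by requiring comparable update frequencies, see for example~\cite{borkar,perkins,yu}. Arbitrary update orders are allowed in some deterministic relaxation methods with finitely many coordinates, such as those of Kiwiel~\cite{kiwiel}. There, each step improves the objective, whereas perturbed learners can increase the potential.

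We will use neither a limiting ODE nor a sum of regrets. We call a player \emph{approximately monotone} if, asymptotically, she does not add mass to a set of bundles during a period in which that set is distinctly worse than its complement. This property does not refer to learning rates, and it passes from players to populations by Fatou's lemma. Together with a condition that rules out overshooting, it forces the \emph{losses} to converge. Each player then faces an asymptotically constant environment, and her own regret guarantee drives her to its best bundles.

Sections~\ref{sec:model} and~\ref{sec:learning} set up the model, and Section~\ref{sec:losses} proves convergence of the losses. Section~\ref{sec:conv} contains the main results: a general convergence theorem (Theorem~\ref{thm:general}), the necessity of its conditions at the population level (Theorem~\ref{thm:iff}), and the answer to the question of~\cite{kdb} (Theorem~\ref{thm:arep}). These hold for merely continuous congestion functions. We then treat non-vanishing rates and noisy feedback. For Hedge, under a moment condition on the noise, this strengthens the convergence in expectation of~\cite{allerton} to almost sure convergence. In Section~\ref{sec:single}, we give conditions under which the strategies of individual players have finite total variation, so that the limit is a single equilibrium (Theorem~\ref{thm:single}).

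\section{The congestion game model}
\label{sec:model}

We follow the notation of~\cite{kdb}. The players form a finite measure space $(\Xcal,m)$, partitioned into populations $\Xcal_1,\dots,\Xcal_K$ of masses $m_k>0$. There is a finite set $\Rcal$ of resources, and a player in $\Xcal_k$ chooses from a non-empty collection $\Pcal_k$ of subsets of $\Rcal$, called bundles. Let $\Delta^{\Pcal_k}$ be the simplex over $\Pcal_k$, with vertices $e_p$, and let $\Delta=\prod_k\Delta^{\Pcal_k}$. For a vector $\pi\in\Rbb^{\Pcal_k}$ and $S\subset\Pcal_k$ we write $\pi(S)=\sum_{p\in S}\pi_p$. All norms are Euclidean.

Let $\one_p\in\Rbb^\Rcal$ be the indicator vector of bundle $p$. A distribution $\mu\in\Delta$ induces the resource loads and bundle losses
\[
\phi(\mu)=\sum_{k=1}^K m_k\sum_{p\in\Pcal_k}\mu^k_p\one_p,
\qquad
\ell^k_p(\mu)=\sum_{r\in p}c_r(\phi_r(\mu)).
\]

\begin{assumption}
The congestion functions $c_r:[0,m(\Xcal)]\to\Rbb_+$ are continuous and non-decreasing.
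\end{assumption}

This assumption is in force throughout. We write $c(\phi)=(c_r(\phi_r))_{r\in\Rcal}$, and fix $\rho>0$ such that all bundle losses lie in $[0,\rho]$.

\subsection{Nash equilibria and the potential function}

\begin{definition}[Nash equilibrium]
A distribution $\mu\in\Delta$ is a Nash equilibrium if each $\mu^k$ is supported on the bundles which minimize $\ell^k_p(\mu)$ over $\Pcal_k$. We write $\Ncal$ for the set of Nash equilibria, and $\mu^{(\tau)}\to\Ncal$ if the distance from $\mu^{(\tau)}$ to $\Ncal$ tends to zero.
\end{definition}

The Rosenthal potential and its partial derivatives are
\[
V(\mu)=\sum_{r\in\Rcal}\int_0^{\phi_r(\mu)}c_r(u)\,du,
\qquad
\frac{\partial V}{\partial\mu^k_p}(\mu)=m_k\ell^k_p(\mu).
\]
The function $V$ is convex, and $\nu\in\Ncal$ if and only if $\braket{\nabla V(\nu)}{\mu-\nu}\geq0$ for all $\mu\in\Delta$. Thus $\Ncal$ is the non-empty compact set of minimizers of $V$. We will use the following standard fact.

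\begin{lemma}
\label{lem:equality}
If $\mu,\nu\in\Delta$ satisfy $V(\mu)\leq V(\nu)$ and $\braket{\nabla V(\nu)}{\mu-\nu}\geq0$, then $V(\mu)=V(\nu)$ and $c(\phi(\mu))=c(\phi(\nu))$, hence $\ell(\mu)=\ell(\nu)$.
\end{lemma}
\begin{proof}
We have
\[
V(\mu)-V(\nu)=\braket{\nabla V(\nu)}{\mu-\nu}+\sum_{r\in\Rcal}\int_{\phi_r(\nu)}^{\phi_r(\mu)}\big(c_r(u)-c_r(\phi_r(\nu))\big)\,du .
\]
The left side is non-positive and every term on the right is non-negative, so they all vanish. Being continuous and monotone, $c_r$ is then constant between $\phi_r(\nu)$ and $\phi_r(\mu)$.
\end{proof}

In particular, $c(\phi(\cdot))$ and $\ell$ are constant on $\Ncal$. We denote their values by $c^\star$ and $\ell^\star$.

\section{Online learning with individual clocks}
\label{sec:learning}

\subsection{The online learning framework}

At iteration $\tau\in\Nbb$, player $x\in\Xcal_k$ uses a mixed strategy $\pi^{(\tau)}(x)\in\Delta^{\Pcal_k}$. All data attached to players are assumed measurable in $x$. As in~\cite{kdb}, the population distribution is the average
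\begin{equation}
\label{eq:average}
\mu^{k,(\tau)}=\frac1{m_k}\int_{\Xcal_k}\pi^{(\tau)}(x)\,dm(x).
\end{equation}
When discussing one player in $\Xcal_k$, we omit $x$ and write $\ell^{(\tau)}=\ell^k(\mu^{(\tau)})$. Every property defined below concerns a sequence in $\Delta^{\Pcal_k}$ together with these realized losses. It therefore makes sense both for a player and for a population. We say that a sequence has \emph{vanishing increments} if $\|\pi^{(\tau+1)}-\pi^{(\tau)}\|\to0$.

\begin{definition}[Clock]
A clock is a sequence $\gamma=(\gamma_\tau)$ of non-negative numbers with $\sum_\tau\gamma_\tau=\infty$. It is vanishing if $\gamma_\tau\to0$. We write $\Gamma(s,t)=\sum_{\tau=s}^{t-1}\gamma_\tau$.
\end{definition}

A clock need not be monotone, may be zero for arbitrarily long periods, and may be chosen in response to past play.

\subsection{Discounted regret and consistency}

\begin{definition}[Sublinear discounted regret]
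The sequence $(\pi^{(\tau)})$ has sublinear discounted regret for the clock $\gamma$ if
\[
\limsup_{T\to\infty}\ \frac{1}{\Gamma(0,T)}\max_{p\in\Pcal_k}\sum_{\tau<T}\gamma_\tau\Big(\braket{\pi^{(\tau)}}{\ell^{(\tau)}}-\ell^{(\tau)}_p\Big)\leq0 .
\]
\end{definition}

We will only need a weak consequence of this property.

\begin{definition}[Consistency]
If $\ell^{(\tau)}$ has a limit $\ell^\infty$, let $S^\infty=\{p\in\Pcal_k:\ell^\infty_p>\min_q\ell^\infty_q\}$. The sequence $(\pi^{(\tau)})$ is consistent if either $\ell^{(\tau)}$ has no limit, or $\liminf_\tau\pi^{(\tau)}(S^\infty)=0$.
\end{definition}

\begin{proposition}
\label{prop:consistent}
A sequence which has sublinear discounted regret for some clock is consistent.
\end{proposition}
\begin{proof}
Suppose that $\ell^{(\tau)}\to\ell^\infty$ and $\liminf\pi^{(\tau)}(S^\infty)>0$. For $p\notin S^\infty$, the sequence $\braket{\pi^{(\tau)}}{\ell^{(\tau)}}-\ell^{(\tau)}_p$ has a positive lower limit. So do its averages with respect to any clock.
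\end{proof}

\subsection{The AREP class}

\begin{definition}[Negligible perturbations]
A sequence of vectors $(U^{(\tau)})$ is negligible for a vanishing clock $\gamma$ if, for all $T>0$,
\[
\lim_{s\to\infty}\ \sup_{t\geq s:\ \Gamma(s,t)<T}\Big\|\sum_{\tau=s}^{t-1}\gamma_\tau U^{(\tau)}\Big\|=0 .
\]
\end{definition}

This is the usual perturbation condition of stochastic approximation~\cite{benaim}.

\begin{definition}[AREP sequence]
The sequence $(\pi^{(\tau)})$ is AREP if there are a vanishing clock $\gamma$ and a sequence $(U^{(\tau)})$, negligible for $\gamma$, such that
\begin{equation}
\label{eq:arep}
\pi_p^{(\tau+1)}-\pi_p^{(\tau)}=\gamma_\tau\left(\pi_p^{(\tau)}\frac{\braket{\pi^{(\tau)}}{\ell^{(\tau)}}-\ell_p^{(\tau)}}{\rho}+U_p^{(\tau)}\right).
\end{equation}
\end{definition}

This is the definition of~\cite{kdb}, except that the clock is not required to be common, positive or decreasing, and the perturbations are not required to be bounded.

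\begin{lemma}
\label{lem:negligible}
If $(U^{(\tau)})$ is negligible for $\gamma$, then $\gamma_\tau U^{(\tau)}\to0$, and for every $\theta>0$ there is $\tau_0$ such that
\[
\Big\|\sum_{\tau=s}^{t-1}\gamma_\tau U^{(\tau)}\Big\|\leq\theta\,(1+\Gamma(s,t))\qquad\text{for all }t\geq s\geq\tau_0 .
\]
\end{lemma}
\begin{proof}
Choose $\tau_0$ beyond which $\gamma_\tau\leq1$ and every sum over an interval of clock time less than $2$ has norm at most $\theta$. Intervals with one element give the first claim. For the second, cut $[s,t)$ into consecutive blocks, closing a block as soon as its clock time reaches $1$. There are at most $1+\Gamma(s,t)$ blocks, each of clock time less than $2$.
\end{proof}

\section{Convergence of the bundle losses}
\label{sec:losses}

We now introduce two properties which involve no clock, and show that they make the losses converge. Regret plays no role in this section.

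\subsection{Approximate monotonicity}

A non-empty proper subset $S$ of $\Pcal_k$ is \emph{$\epsilon$-dominated on $[s,t)$} if
\[
\ell^{(\tau)}_p\geq\ell^{(\tau)}_q+\epsilon\qquad\text{for all }p\in S,\ q\in\Pcal_k\setminus S,\ s\leq\tau<t .
\]

\begin{definition}[Approximate monotonicity]
The sequence $(\pi^{(\tau)})$ is approximately monotone if
\[
\limsup_{n\to\infty}\Big(\pi^{(t_n)}(S)-\pi^{(s_n)}(S)\Big)\leq0
\]
whenever $\epsilon>0$, $t_n\geq s_n\to\infty$, and $S$ is $\epsilon$-dominated on every $[s_n,t_n)$.
\end{definition}

A player who never moves is approximately monotone. The property sets no speed of adjustment, and for this reason it is preserved by aggregation.

\begin{proposition}
\label{prop:aggregate}
If almost every player in $\Xcal_k$ is approximately monotone, then so is $(\mu^{k,(\tau)})$.
\end{proposition}
\begin{proof}
Fix $S$, $\epsilon$, $(s_n)$ and $(t_n)$ as in the definition. Domination depends only on the losses, which are common to the population. The functions $x\mapsto\pi^{(t_n)}(x)(S)-\pi^{(s_n)}(x)(S)$ are therefore bounded by $1$ and have a non-positive upper limit almost everywhere. The claim follows from~\eqref{eq:average} and Fatou's lemma.
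\end{proof}

The second property says that a large change in the losses must be paid for by a decrease of the potential.

\begin{definition}[No overshooting]
The sequence $(\mu^{(\tau)})$ does not overshoot if for every $\epsilon>0$ there is $\theta>0$ such that, for all sufficiently large $\tau$,
\[
\|\ell(\mu^{(\tau+1)})-\ell(\mu^{(\tau)})\|\geq\epsilon\quad\Longrightarrow\quad V(\mu^{(\tau+1)})\leq V(\mu^{(\tau)})-\theta .
\]
\end{definition}

\begin{rem}
\label{rem:increments}
If almost every player has vanishing increments, then so does $(\mu^{(\tau)})$, by dominated convergence. Since $\ell$ is uniformly continuous, $(\mu^{(\tau)})$ does not overshoot.
\end{rem}

\subsection{Convergence under approximate monotonicity}

\begin{theorem}
\label{thm:losses}
Suppose that $(\mu^{(\tau)})$ does not overshoot, and that $(\mu^{k,(\tau)})$ is approximately monotone for all $k$. Then $\ell(\mu^{(\tau)})$ converges.
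\end{theorem}

\begin{proof}
We take a limit point with the \emph{largest} potential, and examine how the sequence can return to it. Let $v=\limsup_\tau V(\mu^{(\tau)})$, and choose $t_n\to\infty$ such that $\mu^{(t_n)}\to\nu$ with $V(\nu)=v$. Suppose that $\ell(\mu^{(\tau)})$ does not converge to $\ell(\nu)$. Then there is $\delta>0$ such that
\begin{equation}
\label{eq:far}
\|\ell(\mu^{(\tau)})-\ell(\nu)\|>\delta
\end{equation}
for infinitely many $\tau$. Decreasing $\delta$, we may assume that any two unequal coordinates of $\ell(\nu)$ differ by at least $3\delta$. For large $n$, let $s_n-1$ be the last iteration strictly before $t_n$ at which~\eqref{eq:far} holds. Then $t_n\geq s_n\to\infty$, and the losses stay within $\delta$ of $\ell(\nu)$ on $[s_n,t_n)$. Passing to a subsequence, we may assume that $\mu^{(s_n)}\to\nu'$.

Fix $k$. Let $u_0<\dots<u_h$ be the distinct values of the coordinates of $\ell^k(\nu)$, and let $S_j=\{p:\ell^k_p(\nu)\geq u_j\}$ for $1\leq j\leq h$. Each $S_j$ is $\delta$-dominated on $[s_n,t_n)$, so approximate monotonicity gives $\nu^k(S_j)\leq\nu'^k(S_j)$. Therefore
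\[
\braket{\ell^k(\nu)}{\nu'^k-\nu^k}=\sum_{j=1}^h(u_j-u_{j-1})\big(\nu'^k(S_j)-\nu^k(S_j)\big)\geq0 .
\]
Multiplying by $m_k$ and summing, we obtain $\braket{\nabla V(\nu)}{\nu'-\nu}\geq0$. We also have $V(\nu')\leq v=V(\nu)$, because $\nu'$ is a limit point. By Lemma~\ref{lem:equality},
\[
V(\nu')=v\qquad\text{and}\qquad\ell(\nu')=\ell(\nu).
\]
Thus $\ell(\mu^{(s_n)})\to\ell(\nu)$, while~\eqref{eq:far} holds at $s_n-1$. For large $n$, the losses change by at least $\delta/2$ between these two iterations. Since there is no overshooting, there is $\theta>0$ with $V(\mu^{(s_n-1)})\geq V(\mu^{(s_n)})+\theta$ for large $n$. The right side tends to $v+\theta$, which contradicts the definition of $v$.
\end{proof}

\section{Strong convergence of heterogeneous no-regret learning}
\label{sec:conv}

We first prove the general convergence theorem and its converse, and then check its hypotheses for several classes of algorithms.

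\subsection{A necessary and sufficient condition}

\begin{theorem}
\label{thm:general}
Suppose that almost every player is approximately monotone and consistent, and that $(\mu^{(\tau)})$ does not overshoot. Then $\mu^{(\tau)}\to\Ncal$. Moreover, for almost every player, the probability of choosing a bundle which is not optimal for $\ell^\star$ tends to zero.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:aggregate} and Theorem~\ref{thm:losses}, $\ell(\mu^{(\tau)})$ has a limit $\ell^\infty$. Fix $k$ such that $S^\infty\subset\Pcal_k$ is non-empty. For some $\epsilon>0$, this set is $\epsilon$-dominated from some iteration on. Consider an approximately monotone and consistent player in $\Xcal_k$. By consistency, there are $s_n\to\infty$ with $\pi^{(s_n)}(S^\infty)\to0$. Choose $t_n\geq s_n$ such that $\pi^{(t_n)}(S^\infty)\to\limsup_\tau\pi^{(\tau)}(S^\infty)$. Approximate monotonicity shows that this upper limit is zero.

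By dominated convergence, $\mu^{k,(\tau)}(S^\infty)\to0$ for all $k$. Hence every limit point $\nu$ of $(\mu^{(\tau)})$ satisfies $\ell(\nu)=\ell^\infty$ and is supported on bundles which are optimal for $\ell^\infty$. This means that $\nu\in\Ncal$ and $\ell^\infty=\ell^\star$. We conclude by compactness of $\Delta$.
\end{proof}

At the level of populations, these conditions cannot be weakened.

\begin{theorem}
\label{thm:iff}
A sequence $(\mu^{(\tau)})$ in $\Delta$ converges to $\Ncal$ if and only if
\begin{enumerate}[(a)]
\item it does not overshoot,
\item each $(\mu^{k,(\tau)})$ is approximately monotone, and
\item each $(\mu^{k,(\tau)})$ has sublinear discounted regret for some clock, which may depend on $k$.
\end{enumerate}
In that case, the discounted regret is sublinear for every clock.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:consistent} and Theorem~\ref{thm:general}, applied with $\pi^{(\tau)}(x)=\mu^{k,(\tau)}$ on $\Xcal_k$. Conversely, let $\mu^{(\tau)}\to\Ncal$. Then $\ell(\mu^{(\tau)})\to\ell^\star$, which gives (a), and the mass of every bundle which is not optimal for $\ell^\star$ tends to zero. Hence $\braket{\mu^{k,(\tau)}}{\ell^{(\tau)}}-\min_p\ell^{(\tau)}_p\to0$, which gives (c) for every clock. Finally, suppose that $S$ is $\epsilon$-dominated on intervals $[s_n,t_n)$ with $s_n\to\infty$. If only finitely many of them are non-empty, there is nothing to prove. Otherwise $S$ contains no bundle which is optimal for $\ell^\star$, so $\mu^{k,(t_n)}(S)\to0$. This gives (b).
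\end{proof}

None of the three conditions follows from the other two. Consider a unit mass of players on two parallel links with $c_r(u)=u$, and let $y_\tau$ be the load of the first link. The sequence $\frac12,1,\frac12,1,\dots$ violates only (a). A sequence which travels back and forth between $\frac12$ and $1$ with vanishing increments violates only (b). In both cases, (c) holds for a clock supported on $\{\tau:y_\tau=\frac12\}$. The constant sequence $y_\tau=1$ violates only (c).

\subsection{Convergence of AREP algorithms with individual clocks}

\begin{proposition}
\label{prop:arep}
An AREP sequence has vanishing increments and is approximately monotone.
\end{proposition}

\begin{proof}
The increments vanish by~\eqref{eq:arep} and Lemma~\ref{lem:negligible}. Fix $S$ and $\epsilon$, and let $y_\tau=\pi^{(\tau)}(S)$. We have
\[
\sum_{p\in S}\pi_p\big(\braket{\pi}{\ell}-\ell_p\big)=\sum_{p\in S,\,q\notin S}\pi_p\pi_q(\ell_q-\ell_p),
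\]
so at every iteration at which $S$ is $\epsilon$-dominated,
\begin{equation}
\label{eq:drift}
y_{\tau+1}-y_\tau\leq-\gamma_\tau\frac{\epsilon}{\rho}\,y_\tau(1-y_\tau)+\gamma_\tau U^{(\tau)}(S).
\end{equation}
Let $\beta>0$ and $\theta=\min(\beta,\epsilon\beta^2/\rho)$. By Lemma~\ref{lem:negligible}, there is $\tau_0$ such that for all $t\geq s\geq\tau_0$,
\[
|y_{s+1}-y_s|\leq\beta\qquad\text{and}\qquad\sum_{\tau=s}^{t-1}\gamma_\tau U^{(\tau)}(S)\leq\theta(1+\Gamma(s,t)).
\]
It suffices to show that $y_t\leq y_s+4\beta$ whenever $s\geq\tau_0$ and $S$ is $\epsilon$-dominated on $[s,t)$.

Suppose not. Let $t'$ be the first iteration in $(s,t]$ with $y_{t'}>y_s+3\beta$, and let $s'-1$ be the last iteration in $[s,t')$ with $y_{s'-1}<y_s+\beta$. Then $y_{s'}<y_s+2\beta$, so $s'<t'$ and $y_{t'}-y_{s'}>\beta$. On $[s',t')$ we have $\beta\leq y_\tau\leq y_s+3\beta\leq1-\beta$. Summing~\eqref{eq:drift} over this interval gives
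\[
\beta<-\frac{\epsilon\beta^2}{\rho}\,\Gamma(s',t')+\theta\,(1+\Gamma(s',t'))\leq\beta,
\]
a contradiction.
\end{proof}

We can now answer the question of~\cite{kdb}.

\begin{theorem}
\label{thm:arep}
Suppose that, for almost every player $x$, the sequence $(\pi^{(\tau)}(x))$ is AREP for some vanishing clock $\gamma(x)$, and has sublinear discounted regret for some clock $\gamma'(x)$. Then $\mu^{(\tau)}\to\Ncal$.
\end{theorem}

\begin{proof}
Almost every player is consistent by Proposition~\ref{prop:consistent}, and approximately monotone with vanishing increments by Proposition~\ref{prop:arep}. By Remark~\ref{rem:increments}, Theorem~\ref{thm:general} applies.
\end{proof}

No relation between the clocks of different players is assumed, and none of the limits in the hypotheses has to be uniform in $x$. The main theorem of~\cite{kdb} is contained in the case where $\pi^{(\tau)}(x)=\mu^{k,(\tau)}$ on $\Xcal_k$ and all the clocks $\gamma(x),\gamma'(x)$ equal one decreasing sequence.

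\subsection{Convergence of the Hedge, REP and mirror descent algorithms}

For exact updates, the learning rates need not vanish. We use a discrete, time-varying form of the pairwise comparison dynamics of Smith~\cite{smith}, see also~\cite{sandholm}.

\begin{definition}[Comparison updates]
A player uses comparison updates with intensities $(\eta_\tau)$ if there are $\alpha^{(\tau)}_{pq}\geq0$ with $\sum_{p,q}\alpha^{(\tau)}_{pq}\leq\eta_\tau$ and
\begin{equation}
\label{eq:comparison}
\pi^{(\tau+1)}-\pi^{(\tau)}=\sum_{p,q\in\Pcal_k}\alpha^{(\tau)}_{pq}\,\frac{[\ell^{(\tau)}_p-\ell^{(\tau)}_q]^+}{\rho}\,(e_q-e_p).
\end{equation}
\end{definition}

Such a player never moves mass into a dominated set, so she is approximately monotone. Her increments have norm at most $\sqrt2\,\eta_\tau$. We consider three algorithms, each with an arbitrary clock $\gamma$.
\begin{itemize}
\item \emph{Hedge}~\cite{freund}: $\pi^{(\tau+1)}_p\propto\pi^{(\tau)}_p\exp(-\gamma_\tau\ell^{(\tau)}_p/\rho)$, where $\pi^{(0)}$ has full support.
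\item \emph{REP}~\cite{kdb}: equation~\eqref{eq:arep} with $U^{(\tau)}=0$ and $\gamma_\tau\leq1$, where $\pi^{(0)}$ has full support.
\item \emph{Separable mirror descent}: $\pi^{(\tau+1)}$ minimizes $\gamma_\tau\braket{\ell^{(\tau)}}{\cdot}/\rho+D(\cdot,\pi^{(\tau)})$ over the simplex. Here $D$ is the Bregman divergence of $\sum_p\psi(\pi_p)$, and $\psi$ is continuously differentiable and $1$-strongly convex on $[0,1]$. This includes projected gradient descent.
\end{itemize}

\begin{proposition}
\label{prop:algorithms}
These algorithms are consistent, and are comparison updates with intensities $\gamma_\tau$, $\gamma_\tau$ and $|\Pcal_k|\gamma_\tau$, respectively.
\end{proposition}

\begin{proof}
We omit $\tau$ and write $\pi'$ for the next strategy. For REP, take $\alpha_{pq}=\gamma\pi_p\pi_q$. For Hedge, write $\pi'_q-\pi_q=\sum_p(\pi_p\pi'_q-\pi'_p\pi_q)$. The summand is antisymmetric in $(p,q)$, and when $\ell_p\geq\ell_q$ it equals
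\[
\pi_p\pi'_q\big(1-e^{-\gamma(\ell_p-\ell_q)/\rho}\big)\in\big[0,\ \gamma\pi_p\pi'_q(\ell_p-\ell_q)/\rho\big].
\]
So~\eqref{eq:comparison} holds with $\alpha_{pq}\leq\gamma\pi_p\pi'_q$. Both rules preserve full support; for REP, this is because $\pi'_p/\pi_p\in[\pi_p,2]$. When $\ell_p\geq\ell_q$, both multiply $\pi_p/\pi_q$ by at most $\exp(-\gamma(\ell_p-\ell_q)/(2\rho))$. If the losses converge, taking $p\in S^\infty$ and $q\notin S^\infty$ proves consistency.

For mirror descent, let $u_p=[\pi_p-\pi'_p]^+$, $v_q=[\pi'_q-\pi_q]^+$ and $W=\sum_pu_p=\sum_qv_q$. If $W>0$, the update consists in sending mass $u_pv_q/W$ from $p$ to $q$. If $u_pv_q>0$, the direction $e_p-e_q$ is feasible at $\pi'$, and optimality gives
\[
\gamma(\ell_p-\ell_q)/\rho\geq\psi'(\pi_p)-\psi'(\pi'_p)+\psi'(\pi'_q)-\psi'(\pi_q)\geq v_q .
\]
So~\eqref{eq:comparison} holds with $\alpha_{pq}\leq\gamma u_p/W$. Optimality also gives the usual inequality $\gamma\braket{\ell}{\pi'-e_q}/\rho\leq D(e_q,\pi)-D(e_q,\pi')$ for all $q$. Hence the partial sums of $\sum_\tau\gamma_\tau\braket{\ell^{(\tau)}}{\pi^{(\tau+1)}-e_q}$ are bounded above, and consistency follows as in Proposition~\ref{prop:consistent}.
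\end{proof}

Suppose now that the players in a measurable set $\Ycal$ use comparison updates, that the $c_r$ are $L$-Lipschitz for some $L>0$, and that
\begin{equation}
\label{eq:rate}
\limsup_{\tau\to\infty}\int_\Ycal\eta_\tau(x)\,dm(x)<\frac{2\rho}{L|\Rcal|}.
\end{equation}
Write $\phi^{(\tau)}=\phi(\mu^{(\tau)})$. Let $I$ be the set of triples $i=(k,p,q)$ with $p\neq q$ in $\Pcal_k$, and define the direction, the loss gap and the mass of the corresponding switch by
\[
d_i=\one_q-\one_p,\qquad
a_i^{(\tau)}=-\braket{c(\phi^{(\tau)})}{d_i},\qquad
w_i^{(\tau)}=\frac{[a_i^{(\tau)}]^+}{\rho}\int_{\Ycal\cap\Xcal_k}\alpha^{(\tau)}_{pq}(x)\,dm(x).
\]

\begin{lemma}
\label{lem:descent}
Under~\eqref{eq:rate}, there is $\kappa\in(0,1)$ such that for all large $\tau$ and all $J\subset I$,
\begin{equation}
\label{eq:small}
\frac L2\Big\|\sum_{i\in J}w_i^{(\tau)}d_i\Big\|^2\leq(1-\kappa)\sum_{i\in J}w_i^{(\tau)}a_i^{(\tau)} .
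\end{equation}
If almost every player outside $\Ycal$ has vanishing increments, then $(\mu^{(\tau)})$ does not overshoot. If $\Ycal=\Xcal$, then for all large $\tau$,
\begin{equation}
\label{eq:descent}
V(\mu^{(\tau+1)})-V(\mu^{(\tau)})\leq-\kappa\sum_{i\in I}w_i^{(\tau)}a_i^{(\tau)} .
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $(\sum_Jw_i)^2\leq\rho^{-1}(\int_\Ycal\eta_\tau\,dm)\sum_Jw_ia_i$. Since $\|d_i\|^2\leq|\Rcal|$, this gives~\eqref{eq:small}. Next, write $\phi^{(\tau+1)}-\phi^{(\tau)}=z+b$, where $z=\sum_Iw_id_i$ and $b$ is the contribution of the players outside $\Ycal$. Then $z$ is bounded, and $b\to0$ by dominated convergence. By the Lipschitz property and~\eqref{eq:small},
\begin{align*}
V(\mu^{(\tau+1)})-V(\mu^{(\tau)})&\leq\braket{c(\phi^{(\tau)})}{z+b}+\frac L2\|z+b\|^2\\
&\leq-\kappa\sum_{i\in I}w_ia_i+o(1)\ \leq\ -\frac{\kappa L}{2}\|z\|^2+o(1).
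\end{align*}
For large $\tau$, a change of at least $\epsilon$ in the losses forces $\|z\|$ to exceed a positive constant depending on $\epsilon$, so there is no overshooting. If $\Ycal=\Xcal$, then $b=0$ and the $o(1)$ terms are absent.
\end{proof}

\begin{corollary}
\label{cor:exact}
Suppose that each player applies Hedge, REP or separable mirror descent, with her own clock and initial strategy. Then $\mu^{(\tau)}\to\Ncal$ in each of the following cases:
\begin{enumerate}[(i)]
\item almost every clock is vanishing;
\item the $c_r$ are $L$-Lipschitz, and~\eqref{eq:rate} holds for the set $\Ycal$ of players whose clocks are not vanishing.
\end{enumerate}
The conclusion still holds if some players are replaced by players who satisfy the hypotheses of Theorem~\ref{thm:arep}.
\end{corollary}
\begin{proof}
Propositions~\ref{prop:consistent}, \ref{prop:arep} and~\ref{prop:algorithms} give approximate monotonicity and consistency. Remark~\ref{rem:increments} or Lemma~\ref{lem:descent} excludes overshooting. Apply Theorem~\ref{thm:general}.
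\end{proof}

Some bound on the rates is necessary, since Hedge with large rates can be chaotic~\cite{chaos}. For general comparison updates, the constant in~\eqref{eq:rate} is sharp. In the two-link game above, with $L=\rho=1$, the threshold equals $1$, and intensity $1$ allows the periodic dynamics $y_{\tau+1}=1-y_\tau$.

\subsection{Noisy and bandit feedback}

We now consider players who accumulate estimated losses and convert them into a strategy.

\begin{definition}[Choice map]
A choice map is a uniformly continuous map $Q:\Rbb^{\Pcal_k}\to\Delta^{\Pcal_k}$ such that
\begin{enumerate}[(i)]
\item $Q(z+v)(S)\leq Q(z)(S)$ whenever $\min_{p\in S}v_p\geq\max_{q\notin S}v_q$;
\item $Q_p(z)\to0$ as $z_p-\min_qz_q\to\infty$.
\end{enumerate}
\end{definition}

The logit map $Q_p(z)\propto e^{-z_p/\rho}$, which produces Hedge, is a choice map. So is every additive random utility rule~\cite{hofbauer}, in which $Q(z)$ is the law of $\arg\min_p(z_p+Z_p)$ for a random vector $Z$ with a density. Indeed, (i) holds for almost every realization of $Z$, (ii) is immediate, and uniform continuity follows from the continuity of translations in $L^1$.

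\begin{proposition}
\label{prop:choice}
Let $Q$ be a choice map, $\gamma$ a vanishing clock, and $(U^{(\tau)})$ negligible for $\gamma$. If
\begin{equation}
\label{eq:scores}
z^{(\tau+1)}=z^{(\tau)}+\gamma_\tau\big(\ell^{(\tau)}+U^{(\tau)}\big),\qquad\pi^{(\tau)}-Q(z^{(\tau)})\to0,
\end{equation}
then $(\pi^{(\tau)})$ has vanishing increments, and is approximately monotone and consistent.
\end{proposition}

\begin{proof}
The three properties are unaffected by a vanishing change, so we may assume that $\pi^{(\tau)}=Q(z^{(\tau)})$. The increments of $z^{(\tau)}$ vanish, hence so do those of $\pi^{(\tau)}$. Let $0<\theta\leq\epsilon/4$, take $\tau_0$ from Lemma~\ref{lem:negligible}, and let $S$ be $\epsilon$-dominated on $[s,t)$ with $s\geq\tau_0$. We can split $\sum_{\tau=s}^{t-1}\gamma_\tau U^{(\tau)}=E+E'$ with $\|E\|\leq\theta\Gamma(s,t)$ and $\|E'\|\leq\theta$. Setting $v=\sum_{\tau=s}^{t-1}\gamma_\tau\ell^{(\tau)}+E$, we have
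\[
z^{(t)}=z^{(s)}+v+E',\qquad\min_{p\in S}v_p-\max_{q\notin S}v_q\geq\frac\epsilon2\,\Gamma(s,t).
\]
By (i), $\pi^{(t)}(S)\leq\pi^{(s)}(S)+\omega(\theta)$, where $\omega$ is a modulus of continuity of $Q(\cdot)(S)$. As $\theta$ is arbitrarily small, the sequence is approximately monotone. If the losses converge and $S^\infty$ is non-empty, apply the last display to $S^\infty$, with $s$ large and fixed and $t\to\infty$. Then (ii) gives consistency.
\end{proof}

In the next statement, all processes are jointly measurable in the player and the outcome. This may refer to the product $\sigma$-algebra, or to a Fubini extension of it in the sense of Sun~\cite{sun}, which accommodates independent draws by a continuum of players. We use only the Fubini property, and the noise may be correlated across players.

\begin{corollary}
\label{cor:noise}
Suppose that almost every player follows~\eqref{eq:scores} almost surely, with her own choice map, her own vanishing clock, and errors $U^{(\tau)}=b^{(\tau)}+\xi^{(\tau)}$, where $b^{(\tau)}\to0$ almost surely. Suppose that, for a filtration $(\Fcal_\tau)$ which may depend on the player, $\gamma_\tau$ is $\Fcal_\tau$-measurable, $\xi^{(\tau)}$ is $\Fcal_{\tau+1}$-measurable, $\Exp[\xi^{(\tau)}|\Fcal_\tau]=0$, and one of the following holds:
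\begin{enumerate}[(i)]
\item $\sum_\tau\gamma_\tau^2\,\Exp[\|\xi^{(\tau)}\|^2|\Fcal_\tau]<\infty$ almost surely;
\item the clock is deterministic and, for some $q\geq2$, $\sup_\tau\Exp\|\xi^{(\tau)}\|^q<\infty$ and $\sum_\tau\gamma_\tau^{1+q/2}<\infty$.
\end{enumerate}
Then $\mu^{(\tau)}\to\Ncal$ almost surely.
\end{corollary}

\begin{proof}
Fix a player. A sequence which tends to zero is negligible. Under (i), $\sum_\tau\gamma_\tau\xi^{(\tau)}$ converges almost surely by the martingale convergence theorem, so $(\xi^{(\tau)})$ is negligible. Proposition~4.2 in~\cite{benaim} states that martingale differences satisfying (ii) are almost surely negligible. By the Fubini property, it is almost sure that almost every player satisfies the hypotheses of Proposition~\ref{prop:choice}. On this event, apply Remark~\ref{rem:increments} and Theorem~\ref{thm:general}.
\end{proof}

For the rates $\gamma_\tau(x)=\theta(x)(\tau+1)^{-\alpha(x)}$ with $\theta(x)>0$ and $0<\alpha(x)\leq1$, of the form used in~\cite{allerton}, bounded second moments suffice if $\alpha(x)>\frac12$. Otherwise, bounded moments of some order $q>2/\alpha(x)-2$ suffice.

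The corollary also covers bandit feedback, which~\cite{kdb} mentions as a possible extension. As in~\cite{auer}, let a player mix $Q(z^{(\tau)})$ with the uniform distribution, giving the latter weight $\epsilon_\tau$. She draws a bundle $A$ from the resulting strategy $\pi^{(\tau)}$, and estimates the loss vector by $e_A\,\ell^{(\tau)}_A/\pi^{(\tau)}_A$. This estimate is unbiased, with conditional second moment at most $\rho^2|\Pcal_k|^2/\epsilon_\tau$. It is therefore enough that each player choose $\epsilon_\tau\to0$ with $\sum_\tau\gamma_\tau^2/\epsilon_\tau<\infty$.

\section{Convergence to a single equilibrium}
\label{sec:single}

An AREP sequence can drift along $\Ncal$ forever. On two links with the same constant loss, $y_\tau=\frac12+\frac14\sin\log(1+\Gamma(0,\tau))$ is AREP for any vanishing clock and has zero regret, but has no limit. We show that comparison updates do not behave in this way, under a local assumption on the congestion functions. Call a resource \emph{contested} if it belongs to exactly one of two bundles of the same population which have equal equilibrium losses.

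\begin{assumption}
\label{ass:regular}
For each contested resource $r$, the set $\phi_r(\Ncal)$ has a compact interval neighborhood $B_r$, relative to $[0,m(\Xcal)]$, on which either $c_r$ is constant, or $u\mapsto c_r(u)-\lambda u$ is non-decreasing for some $\lambda>0$.
\end{assumption}

This holds in every affine game. It also holds for polynomials with non-negative coefficients, provided the contested resources carry positive load at equilibrium. It does not imply that the equilibrium is unique.

The main step is a bound on descent paths which use finitely many directions in an arbitrary order. A bound of this kind for relaxed projections onto subspaces is due to G\"unt\"urk and Thao~\cite{gunturk}. We need a nonlinear version, with simultaneous moves and summable errors.

\begin{lemma}
\label{lem:length}
Let $f:\Rbb^n\to\Rbb$ be strongly convex with $L$-Lipschitz gradient, let $d_1,\dots,d_N\in\Rbb^n$, and let
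\[
y^{(\tau+1)}=y^{(\tau)}+\sum_{i=1}^Nw_i^{(\tau)}d_i+b^{(\tau)},\qquad w_i^{(\tau)}\geq0,\qquad\sum_\tau\|b^{(\tau)}\|<\infty .
\]
Set $a_i^{(\tau)}=-\braket{\nabla f(y^{(\tau)})}{d_i}$. Suppose that $w_i^{(\tau)}=0$ whenever $a_i^{(\tau)}\leq0$, and that, for some $\kappa\in(0,1)$, inequality~\eqref{eq:small} holds for all $\tau$ and all $J\subset\{1,\dots,N\}$. Then $\sum_\tau\sum_iw_i^{(\tau)}<\infty$.
\end{lemma}

The proof is given in Appendix~\ref{app:length}.

\begin{theorem}
\label{thm:single}
Suppose that the $c_r$ are $L$-Lipschitz and satisfy Assumption~\ref{ass:regular}. Suppose that all players are consistent and use comparison updates, and that~\eqref{eq:rate} holds with $\Ycal=\Xcal$. Then
\[
\int_\Xcal\sum_{\tau=0}^\infty\big\|\pi^{(\tau+1)}(x)-\pi^{(\tau)}(x)\big\|\,dm(x)<\infty .
\]
In particular, $(\mu^{(\tau)})$ converges to a single Nash equilibrium, and the strategy of almost every player converges to a best response to it.
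\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent} and Theorem~\ref{thm:general}, $\mu^{(\tau)}\to\Ncal$, so $c(\phi^{(\tau)})\to c^\star$. After discarding finitely many iterations, we may assume that~\eqref{eq:small} and~\eqref{eq:descent} always hold, and that $\phi^{(\tau)}_r\in B_r$ for every contested $r$. By~\eqref{eq:comparison}, the integral is then at most $\sqrt2\sum_\tau\sum_{i\in I}w_i^{(\tau)}$.

Let $I_0=\{i\in I:\braket{c^\star}{d_i}=0\}$. By~\eqref{eq:descent}, $\sum_\tau w_i^{(\tau)}|a_i^{(\tau)}|<\infty$ for all $i$. For $i\notin I_0$, the gap $a_i^{(\tau)}$ has a non-zero limit, so $\sum_\tau w_i^{(\tau)}<\infty$.

For $i\in I_0$, the vector $d_i$ is supported on contested resources. Let $\Rcal'$ be the set of contested resources for which $c_r$ is not constant on $B_r$, and let a tilde denote restriction of a vector to $\Rcal'$. Choose one $\lambda\in(0,L]$ which is valid in Assumption~\ref{ass:regular} for all $r\in\Rcal'$. Let $g_r$ equal $c_r-c^\star_r$ on $B_r$, extended continuously to $\Rbb$ with slope $\lambda$, and set
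\[
f(y)=\sum_{r\in\Rcal'}\int_0^{y_r}g_r(u)\,du .
\]
Then $f$ is $\lambda$-strongly convex with $L$-Lipschitz gradient. The other contested resources satisfy $c_r(\phi_r^{(\tau)})=c_r^\star$. Hence, for $i\in I_0$,
\[
a_i^{(\tau)}=-\braket{c(\phi^{(\tau)})-c^\star}{d_i}=-\braket{\nabla f(\tilde\phi^{(\tau)})}{\tilde d_i}.
\]
If $\Rcal'$ is empty, these gaps are zero, and so are the corresponding $w_i^{(\tau)}$. Otherwise, apply Lemma~\ref{lem:length} to $y^{(\tau)}=\tilde\phi^{(\tau)}$, with directions $(\tilde d_i)_{i\in I_0}$ and summable errors $b^{(\tau)}=\sum_{i\notin I_0}w_i^{(\tau)}\tilde d_i$. Inequality~\eqref{eq:small} is preserved, because restriction does not increase norms. We obtain $\sum_\tau w_i^{(\tau)}<\infty$ for $i\in I_0$ as well.

Thus the integral is finite, and $\pi^{(\tau)}(x)$ converges for almost every $x$. By~\eqref{eq:average}, so does $\mu^{(\tau)}$. Theorem~\ref{thm:general} identifies the limits.
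\end{proof}

The theorem applies to any mixture of the algorithms of Proposition~\ref{prop:algorithms}. If their clocks are vanishing and uniformly bounded, then~\eqref{eq:rate} holds automatically, by dominated convergence.

\section{Conclusion}

Strong convergence in non-atomic congestion games does not require a common learning rate. Approximate monotonicity and the absence of overshooting make the losses converge, and individual regret guarantees then force the limit to be an equilibrium. At the population level, these conditions are also necessary. They hold for AREP players with sublinear discounted regret and unrelated clocks, and for Hedge with small non-vanishing rates, noisy losses or bandit feedback.

Our results are asymptotic: since a clock may be idle for any finite time, no convergence rate holds in this generality. Two questions remain. We do not know whether Theorem~\ref{thm:single} holds without Assumption~\ref{ass:regular}. We have also not treated mirror descent with arbitrary non-separable regularizers, which need not be approximately monotone at the level of individual players.

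\appendix

\section{Proof of Lemma~\ref{lem:length}}
\label{app:length}

We rank the directions by the size of their gaps, and use one Lyapunov function for each rank. The idea of an induction over ranks comes from the analysis of consensus systems by Hendrickx and Tsitsiklis~\cite{hendrickx}.

\begin{proof}
For a non-empty $J\subset\{1,\dots,N\}$, let $W_J$ be the span of $\{d_i:i\in J\}$, and define
\[
h_J(y)=\Big(f(y)-\min_{y+W_J}f\Big)^{1/2},\qquad A_J(y)=\max_{i\in J}|\braket{\nabla f(y)}{d_i}| .
\]
We first establish two properties of $h_J$. Let $\lambda$ be the modulus of strong convexity of $f$, and $\Pi_J$ the orthogonal projection onto $W_J$. Minimizing the quadratic upper and lower bounds on $f$ over $y+W_J$ gives
\[
\frac{\|\Pi_J\nabla f(y)\|^2}{2L}\leq h_J(y)^2\leq\frac{\|\Pi_J\nabla f(y)\|^2}{2\lambda}.
\]
The map $v\mapsto\max_{i\in J}|\braket{v}{d_i}|$ is a norm on $W_J$, and there are finitely many sets $J$. So there is $C\geq1$ such that
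\begin{equation}
\label{eq:comparable}
C^{-1}A_J\leq h_J\leq CA_J\qquad\text{for all }J .
\end{equation}

Next, let $\bar y$ minimize $f$ on $y+W_J$, and let $g=\nabla f(y)-\nabla f(\bar y)$. Since $\nabla f(\bar y)$ is orthogonal to $W_J$, convexity gives $\min_{y+z+W_J}f\geq f(\bar y)+\braket{\nabla f(\bar y)}{z}$ for all $z\in\Rbb^n$. Therefore
\[
0\leq h_J(y+z)^2\leq h_J(y)^2+\braket{g}{z}+\frac L2\|z\|^2 .
\]
Taking $z=-g/L$ shows that $\|g\|\leq\sqrt{2L}\,h_J(y)$. Substituting this bound, we obtain
\begin{equation}
\label{eq:lipschitz}
h_J(y+z)\leq h_J(y)+\sqrt{L/2}\,\|z\|\qquad\text{for all }y,z .
\end{equation}

Now let $\theta=C^{-2}$, and for $1\leq j\leq N$ define
\[
H_j(y)=\min_{|J|\geq j}\ \theta^{|J|}h_J(y).
\]
Fix $\tau$ and $j$, and omit $\tau$ from the notation. Order the indices so that $|a_{[1]}|\leq\dots\leq|a_{[N]}|$. Among the sets which attain the minimum in $H_j(y)$, let $J$ be one of largest cardinality.

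We claim that $J=\{[1],\dots,[l]\}$ for some $l\geq j$. Indeed, suppose that $i\notin J$ and $|a_i|\leq A_J(y)$. Then $A_{J\cup\{i\}}(y)=A_J(y)$, so $h_{J\cup\{i\}}(y)\leq C^2h_J(y)$ by~\eqref{eq:comparable}. The larger set $J\cup\{i\}$ would then attain the minimum too, a contradiction. Hence every index outside $J$ has a strictly larger $|a_i|$ than every index in $J$, which proves the claim. Comparing $J$ with $\{[1],\dots,[j]\}$ and using~\eqref{eq:comparable}, we also get
\begin{equation}
\label{eq:rank}
\theta^Nh_J(y)\leq H_j(y)\leq C|a_{[j]}| .
\end{equation}

Let $z=\sum_{i\in J}w_id_i\in W_J$. We have $w_ia_i=w_i|a_i|$ for all $i$, and $[j]\in J$. So by~\eqref{eq:small},
\[
h_J(y+z)^2-h_J(y)^2=f(y+z)-f(y)\leq-\kappa\sum_{i\in J}w_ia_i\leq-\kappa\,w_{[j]}|a_{[j]}| .
\]
If $w_{[j]}>0$, then $a_{[j]}>0$ and $h_J(y)>0$. Concavity of the square root and~\eqref{eq:rank} then give
\[
h_J(y+z)\leq h_J(y)-\frac{\kappa\theta^N}{2C}\,w_{[j]},
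\]
and this inequality also holds if $w_{[j]}=0$. The remainder of the step is $\sum_{i\notin J}w_id_i+b$, and every $i\notin J$ has rank greater than $j$. Using $H_j\leq\theta^{|J|}h_J$ at the new point, together with~\eqref{eq:lipschitz}, we conclude that
\[
H_j(y^{(\tau+1)})\leq H_j(y^{(\tau)})-\frac{\kappa\theta^{2N}}{2C}\,w^{(\tau)}_{[j]}+\sqrt{\frac L2}\,\Big(\max_i\|d_i\|\sum_{l>j}w^{(\tau)}_{[l]}+\|b^{(\tau)}\|\Big),
\]
where the ranks are those of iteration $\tau$. Sum over $\tau$, and recall that $H_j\geq0$. It follows that $\sum_\tau w^{(\tau)}_{[j]}$ is finite as soon as $\sum_\tau w^{(\tau)}_{[l]}$ is finite for all $l>j$. Downward induction from $j=N$ completes the proof.
\end{proof}

\end{document}
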